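# SHARP COMPARISON OF MOMENT-INFORMED INTERPOLANTS WITH CONSTRAINED SCHRÖDINGER BRIDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized Moment-Informed Flow Matching (GMI-FM) joins two population snapshots by the least-energy interpolant that reproduces given intermediate averages. Its main guarantee bounds a selection gap: how much farther this interpolant lies from the moment-constrained Schrödinger bridge, in relative entropy, than the best member of its family. That bound covers one scalar observation, leaves the error of the best member uncontrolled, and generally does not vanish with the noise level $\sigma$. We address all three points under a density bound on the endpoint laws and a growth condition on the observation functions, with no convexity or smallness assumption. For one observation time and observation functions with Lipschitz Laplacian, the gap is $O(\sigma^2+\sqrt\delta)$, where $\delta$ is the excess energy of the family. Both terms are sharp. For any number of vector observations, the relative entropy itself equals $\delta/\sigma^2+O(1)$, and the interpolant lies within $O(\sigma+\sqrt\delta)$ of the bridge in the 1-Wasserstein distance on paths. For a compactly supported, bounded source density, the last estimate also holds when the endpoint coupling is learned instead of taken from the bridge.

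## 1 INTRODUCTION

Two snapshots of a population say little about what happened between them. Averages measured at intermediate times narrow the possibilities, but a selection principle is still required. A Schrödinger bridge chooses the compatible path law nearest to Brownian motion in relative entropy (Léonard, 2013; Movilla Miangolarra et al., 2024). GMI-FM (Anonymous, 2026) fixes an endpoint coupling and bends straight paths as little as the observations allow, which avoids simulation during training.

The main general result linking these principles is Proposition 2 of Anonymous (2026). It concerns one scalar constraint $\mathbb E f(X_\tau)=a$ with $\|\nabla^2f\|_{\rm op}\le H$, and uses the endpoint coupling of the constrained bridge $P^\star$. If $Q_{I^\star}$ is the law of the selected interpolant with Brownian-bridge noise added, then

$$0\le \mathrm{KL}(Q_{I^\star}\|P^\star)-\varepsilon_{\rm app}\le|\lambda^\star|\,H\,d\,\sigma^2\tau(1-\tau).\tag{1}$$

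Here $\lambda^\star$ is the multiplier of the constraint, and $\varepsilon_{\rm app}$ is the infimum of the relative entropy over the family.

The factor $\sigma^2$ does not make (1) small. We show that $|\lambda^\star|$ has order $\sigma^{-2}$ unless straight paths already come close to satisfying the constraint. Moreover, (1) gives no information on $\varepsilon_{\rm app}$, so it does not imply that the interpolant is near the bridge. Anonymous (2026, Propositions 3 and 5) proves such closeness for mean and covariance constraints, where the bridge is conditionally Gaussian.

For general observations, the bridge between two given endpoints may have several modes, and the least-energy path may jump as the endpoints move. We show that these effects are small after averaging over the endpoints. This leads to three results:

1. For one observation time, we replace the right side of (1) by $C(\sigma^2+\sqrt\delta)$ and prove a matching lower bound. The estimate allows vector observations, and it also holds for the independent and entropic optimal-transport couplings.
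2. For any number of observation times, we determine $\varepsilon_{\rm app}$ up to a bounded term, show that the gap vanishes, and obtain the sharp Wasserstein rate $\sigma$ on path space.
3. We show that minimising kinetic energy over both the coupling and the interpolant attains the same Wasserstein rate, with no knowledge of the bridge.

## 2 Preliminaries and Setting

This section fixes the two objects to be compared and the standing assumptions.

**The constrained bridge.** Fix times $0=\tau_0<\tau_1<\dots<\tau_K<\tau_{K+1}=1$, functions $f_k:\mathbb R^d\to\mathbb R^{d_k}$ and targets $a_k$. For a path $X$, write

$$Z=(X_0,X_1),\qquad Y=(X_{\tau_1},\dots,X_{\tau_K})\in\mathbb R^n,\quad n=Kd,\qquad F(y)=(f_k(y_k)-a_k)_{k\le K}.$$

Let $R$ be the law of Brownian motion with diffusion coefficient $\sigma\in(0,1]$ and initial law $p_0$. The constrained bridge is

$$P^\star=\arg\min\{\mathrm{KL}(P\|R):\ P_0=p_0,\ P_1=p_1,\ \mathbb E_PF(Y)=0\},\tag{2}$$

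and $\pi^\star$ denotes its endpoint coupling.

**Interpolants.** Fix $\pi\in\Pi(p_0,p_1)$. An interpolant $I$ measurably assigns to $z=(x_0,x_1)$ an absolutely continuous path $I(\cdot,z)$ from $x_0$ to $x_1$. Put $T_I=(I(\tau_k,Z))_{k\le K}$, and let $\ell(z)=((1-\tau_k)x_0+\tau_kx_1)_{k\le K}$ be the corresponding vector for straight paths. Up to a positive factor, the velocity-deviation regulariser of GMI-FM is

$$\mathcal E(I)=\frac12\,\mathbb E_\pi\int_0^1|\partial_tI(t,Z)-(X_1-X_0)|^2\,dt.\tag{3}$$

We call $I$ *feasible* if $\mathcal E(I)<\infty$ and $\mathbb E_\pi F(T_I)=0$. Let $P^I$ be the law of $I(\cdot,Z)$. Let $Q_I$ be the law of $I(\cdot,Z)+\sigma B$, where $B$ is an independent standard Brownian bridge. The distance $W_1$ between path laws uses the supremum norm.

**Definition 1** (Excess energy and selection gap)**.** Let $\mathcal E_*$ be the infimum of $\mathcal E$ over all feasible interpolants, and put $\delta(I)=\mathcal E(I)-\mathcal E_*$. A *family* is a set $\mathcal I$ of feasible interpolants on which $\mathcal E$ has a minimiser $I^\star$. We write $\delta_\star=\delta(I^\star)$ and

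$$\varepsilon_{\rm app}=\inf_{I\in\mathcal I}\mathrm{KL}(Q_I\|P^\star),\qquad \mathrm{gap}(\mathcal I)=\mathrm{KL}(Q_{I^\star}\|P^\star)-\varepsilon_{\rm app}.\tag{4}$$

Thus $\delta_\star$ is the energy lost by restricting to the family, for example to one neural architecture.

**Assumptions.** The following hold throughout.

- **(A1)** For some $M$ and some $q>d+2$, the law $p_1$ has a density at most $M(1+|x|)^{-q}$, and so does the restriction of $p_0$ to $\{|x|>M\}$.
- **(A2)** Each $f_k$ is $C^2$ with bounded second derivatives. Either every $f_k$ is $o(|x|^2)$ at infinity, or every $f_k$ is a polynomial of degree at most two plus a bounded function.
- **(A3)** Each $a_k$ is interior to the convex hull of $f_k(\mathbb R^d)$.

The exponent in (A1) is the threshold at which such a bound gives finite second moments. Any compactly supported $p_0$ is allowed. If the bridge exists with a finite multiplier, as (1) assumes, then $X_{\tau_k}$ has a positive density. In that case (A3) holds once affinely dependent components of $f_k$ are deleted.

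Positive constants $c,C$ depend only on $p_0$, $p_1$ and $(\tau_k,f_k,a_k)_k$. They never depend on $\sigma$, the coupling, the interpolant or the family. Earlier work is discussed in Appendix B.

## 3 Comparing Interpolants with the Constrained Bridge

We first show that the bridge exists and estimate its multiplier. We then compare it with interpolants for a fixed coupling, and finally let the coupling vary. Proofs are in Appendices C and D.

### 3.1 The size of the multiplier

**Proposition 1** (Existence and multiplier bounds)**.** *Problem (2) has a unique solution. Its bridges are Brownian bridges tilted by $e^{\lambda^\star\cdot F(Y)}$, where*

$$c\,|\mathbb E_{\pi^\star}F(\ell(Z))|-\sigma\le\sigma^2|\lambda^\star|\le C.\tag{5}$$

Consequently, for non-affine $f$, the right side of (1) stays bounded away from zero as $\sigma\to0$ whenever the constraint residual of straight paths does.

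### 3.2 Absolute error for general observations

The next result shows that excess energy alone governs the distance to the bridge.

**Theorem 1** (Absolute comparison)**.** *Let $\pi=\pi^\star$. Every feasible interpolant satisfies*

$$\Big|\mathrm{KL}(Q_I\|P^\star)-\frac{\delta(I)}{\sigma^2}\Big|\le C,\tag{6}$$

$$W_1(P^I,P^\star)\le C\big(\sigma+\sqrt{\delta(I)}\big).\tag{7}$$

*In particular, $|\varepsilon_{\rm app}-\delta_\star/\sigma^2|\le C$ for every family. The gap tends to zero as $\sigma+\delta_\star\to0$, uniformly over families. If the Laplacians $\Delta f_k$ are Lipschitz, then*

$$0\le\mathrm{gap}(\mathcal I)\le C\big(\sigma+\sqrt{\delta_\star}\big).\tag{8}$$

The proof rests on a concentration inequality for $P^\star$. Given $X_1$, the position $X_{\tau_K}$ follows an exponential family with natural parameter proportional to $X_1$. Its fluctuations can be large for particular values of $X_1$, but they have order $\sigma$ on average against a bounded density. The discrete Euler–Lagrange equation holds under $P^\star$ up to errors of order $\sigma$, and it carries this estimate to the other observation times.

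### 3.3 The sharp gap for one observation time

In the one-time setting of (1), the rate improves from $\sigma$ to $\sigma^2$, and the coupling need not come from the bridge.

**Definition 2** (Convex-kernel coupling)**.** Let $K=1$. A coupling $\pi$ has a *convex kernel* if $\mathrm{KL}(\pi\|p_0\otimes p_1)<\infty$ and

$$\frac{d\pi}{d(p_0\otimes p_1)}(z)=\alpha(x_0)\beta(x_1)e^{\Psi(\ell(z))}$$

for positive measurable $\alpha,\beta$ and a convex $\Psi:\mathbb R^d\to\mathbb R$.

This class contains $\pi^\star$, the independent coupling, and the quadratic-cost entropic optimal-transport coupling at every regularisation level (Appendix D.3).

**Theorem 2** (Sharp variational comparison)**.** *Let $K=1$, let $\Delta f_1$ be Lipschitz, and let $\pi$ have a convex kernel. Every family satisfies*

$$\boxed{\,0\le\mathrm{KL}(Q_{I^\star}\|P^\star)-\varepsilon_{\rm app}\le C\big(\sigma^2+\sqrt{\delta_\star}\big).\,}\tag{9}$$

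The additional ingredient is a bound on the density of $\ell(Z)$ that is uniform over all convex-kernel couplings. It forces the energy to grow quadratically in $L^1$ away from the optimum, even when the optimal interpolant is discontinuous in the endpoints.

### 3.4 Learning the coupling

Theorem 1 uses $\pi^\star$, which is known only after solving (2). To remove this requirement, consider the full kinetic energy

$$\mathcal S(\pi,I)=\tfrac12\mathbb E_\pi|X_1-X_0|^2+\mathcal E(I),$$

and let $\mathcal S_*$ be its infimum over couplings and feasible interpolants. This problem does not involve $\sigma$.

**Theorem 3** (Comparison with a learned coupling)**.** *Suppose also that $p_0$ has compact support and a bounded density. For every coupling $\pi$ and every interpolant $I$ feasible for it,*

$$W_1(P^I,P^\star)\le C\Big(\sigma+\sqrt{\mathcal S(\pi,I)-\mathcal S_*}\Big).\tag{10}$$

By the triangle inequality and completeness of $W_1$, all minimising sequences therefore converge to one path law. The constrained bridges converge to that law at rate $\sigma$.

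## 4 Examples

We show that the orders in (6), (7), (9) and (10) cannot be improved. Call an interpolant *polygonal* if its paths are affine between consecutive times $\tau_k$. Every interpolant with $\delta(I)=0$ is polygonal (Appendix D.1).

For the first two statements below, take $d=K=1$, $\tau_1=1/2$, $X_0=0$ and $X_1=2U-1-\cos U$, with $U$ uniform on $[-1,1]$. There is then only one coupling.

**Proposition 2** (Sharpness)**.** *There is $c>0$ such that the following hold for $0<\sigma\le c$.*

*(a) Let $f_1(y)=y+\sin y$ and $a_1=0$. The right side of (1) is at least $c$. For each $\delta\in[0,c]$, some family with a unique energy minimiser has $\delta_\star=\delta$ and*
$$\mathrm{gap}(\mathcal I)\ge c(\sigma^2+\sqrt\delta).$$
*For $\delta=0$, one may take the family of all feasible interpolants.*

*(b) Let $f_1(y)=y^2$ and $a_1=1+\mathbb E\,\ell(Z)^2$. Every feasible interpolant has $\mathrm{KL}(Q_I\|P^\star)\ge c$.*

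*(c) For any data satisfying (A1)–(A3) and any coupling, every polygonal interpolant has $W_1(P^I,P^\star)\ge c\sigma$.*

## 5 Conclusion

Minimum-energy interpolants approximate moment-constrained Schrödinger bridges well beyond the conditionally Gaussian case. With no excess energy, their Wasserstein error has order $\sigma$ and their relative entropy stays bounded. For one observation time, minimising relative entropy directly would gain at most order $\sigma^2$, and this order is attained. Appendix A describes what remains open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. It reports no numerical experiments.

## A Discussion

**Scope.** The results concern population laws, the Euclidean regulariser and the interpolant-learning stage of GMI-FM. They do not address optimisation or velocity regression.

**Limitations.** Assumption (A1), the growth condition in (A2), and the Lipschitz condition used for the gap rates are not needed for (1). The constant in (1) is explicit, whereas ours are not tracked and may grow rapidly with $d$ and $K$. For mean and covariance constraints, Anonymous (2026) controls time marginals in $W_2$, which our path-space $W_1$ estimate does not imply. For $K\ge2$ and $\delta_\star\ll\sigma^2$, we do not know whether (8) can be improved.

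## B Related Work

**Constrained entropy minimisation.** The closest work is Anonymous (2026). We take from it the noisy interpolant and the entropy formula (25). The exponential form of the bridge and identity (20) also appear there, and go back to Csiszár (1975). Hiew et al. (2024) study the unregularised limit of linearly constrained entropic transport. Carlier et al. (2025b) obtain dual attainment and rates for optimal values under conditional moment constraints on compact spaces. Their Slater-type condition plays the role of (A3).

**Small-noise rates.** For unconstrained quadratic transport with a Lipschitz Brenier map, Carlier et al. (2022) quantify the convergence of entropic plans, and Malamut and Sylvestre (2023) obtain the sharp $W_2$ rate $\sigma$. Mulcahy and Pal (2026) approximate unconstrained bridges between smooth, strongly log-concave laws by diffusions with vanishing relative entropy. By Proposition 2(b), vanishing relative entropy is impossible in general for the translated Brownian bridges considered here. Gaussian approximations of a given Gibbs path measure are studied by Lu et al. (2016) and Selk et al. (2020).

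**Sources of the techniques.** Estimates that turn a Fenchel gap into an error of nonsmooth transport maps appear in Cazelles et al. (2026) and Ruan (2026); see also Carlier et al. (2025a). Lemma 2 and the last step of Theorem 2 use this idea. Viewing entropic potentials as log-partition functions is standard (Chewi and Pooladian, 2022). Lemma 4 is the classical elimination of randomisation (Dvoretzky et al., 1951). Lemma 5 is an entropic analogue of the density bound for displacement interpolation (McCann, 1997). Theorem 3 uses block approximation (Carlier et al., 2017) in the Minty coordinates employed by Carlier et al. (2022) and Malamut and Sylvestre (2023). The latter also bound entropy through concentration, as we do.

## C The Constrained Bridge

### C.1 Notation

Let $\Gamma$ be the covariance matrix of $\xi=(B_{\tau_k})_{k\le K}$, and write $|y|_\Gamma^2=y^\top\Gamma^{-1}y$ and $t_k=\tau_{k+1}-\tau_k$. The *skeleton* of a path is $\mathbf X=(X_0,Y,X_1)$. With $y_0=x_0$ and $y_{K+1}=x_1$, its action is

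$$S(\mathbf x)=\sum_{k=0}^K\frac{|y_{k+1}-y_k|^2}{2t_k}=\frac12|x_1-x_0|^2+\frac12|y-\ell(z)|_\Gamma^2.\tag{11}$$

Thus $\Gamma^{-1}$ is block tridiagonal with off-diagonal blocks $-t_k^{-1}I_d$, and

$$v\cdot\Gamma^{-1}\ell(z)=v_1\cdot x_0/t_0+v_K\cdot x_1/t_K.$$

For $\eta=(\eta_k)_k$, define

$$J_\eta(y,z)=\tfrac12|y-\ell(z)|_\Gamma^2-\eta\cdot F(y),\qquad G_\eta^\sigma(z)=\sigma^2\log\mathbb E\,e^{\eta\cdot F(\ell(z)+\sigma\xi)/\sigma^2},\tag{12}$$

and $G^0_\eta(z)=-\inf_yJ_\eta(y,z)$.

The density $p_1$ is bounded and has a finite second moment, so $\log p_1\in L^1(p_1)$. For every coupling,

$$\mathrm{KL}(\pi\|R_{0,1})=\mathrm{KL}(\pi\|p_0\otimes p_1)+\frac{\mathbb E_\pi|X_1-X_0|^2}{2\sigma^2}+d\log\sigma+c_1,\tag{13}$$

where $c_1\in\mathbb R$ depends only on $p_1$.

### C.2 Bounds on multipliers

**Lemma 1** (Uniform coercivity)**.** *Let $\sigma\in[0,1]$, and let $\pi\in\Pi(p_0,p_1)$ satisfy*

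$$\mathrm{Var}_\pi\big(v\cdot\Gamma^{-1}\ell(Z)\big)\ge c_0|v_K|^2\quad\text{for all }v\in\mathbb R^n.\tag{14}$$

*If $\mathbb E_\pi G_\eta^\sigma\le C_0$, then, with constants depending also on $c_0$ and $C_0$,*

$$|\eta|\le C,\qquad \tfrac12|y|_\Gamma^2-\eta\cdot F(y)\ge c|y|^2-C\quad\text{for all }y.\tag{15}$$

*Proof.* By (A3), the origin is interior to the convex hull of finitely many values of $F$. By continuity, there are finitely many fixed balls such that, for each $\eta$, we have $\eta\cdot F\ge c|\eta|$ on one of them. Restricting (12), or the infimum defining $G^0_\eta$, to that ball gives

$$G^\sigma_\eta(z)\ge c|\eta|-C(1+|z|^2),\qquad 0\le\sigma\le1.\tag{16}$$

Hence $|\eta|\le C$. This proves (15) when $F=o(|y|^2)$.

In the other case of (A2),

$$J_\eta(y,z)=\tfrac12y^\top Ay-y\cdot w(z)+\tfrac12|\ell(z)|_\Gamma^2+O(1),\qquad w(z)=\Gamma^{-1}\ell(z)+b,$$

where $b$ is a constant vector, $A$ is symmetric, $\|A\|\le C$, and $A-\Gamma^{-1}$ is block diagonal. Let $v$ be a unit eigenvector for the least eigenvalue $\mu$ of $A$. Row $k$ of $Av=\mu v$ expresses $v_{k-1}$ through $v_k$ and $v_{k+1}$ with bounded coefficients, where $v_{K+1}=0$. Therefore $|v_K|\ge c$, and (14) gives $\mathbb E_\pi(v\cdot w)^2\ge c$.

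If $\mu\le0$, then $G_\eta^\sigma=\infty$ wherever $v\cdot w\ne0$. In view of (16), this contradicts $\mathbb E_\pi G^\sigma_\eta\le C_0$. So $\mu>0$, and completing the square yields

$$G^\sigma_\eta=\tfrac12w^\top A^{-1}w-\tfrac12|\ell|_\Gamma^2-\tfrac{\sigma^2}2\log\det(\Gamma A)+O(1)\ge\frac{(v\cdot w)^2}{2\mu}-C(1+|z|^2).$$

Taking expectations gives $\mu\ge c$. The linear term is controlled because $|b|\le C|\eta|$, and (15) follows. □

Suppose that (15) holds and $\sigma>0$. Under the Brownian bridge tilted by $e^{\eta\cdot F(Y)/\sigma^2}$, the vector $Y$ has density

$$\varrho_\eta(y\mid z)=c_\Gamma\,\sigma^{-n}e^{-(J_\eta(y,z)+G^\sigma_\eta(z))/\sigma^2}.$$

We have $c|y|^2-C(1+|z|^2)\le J_\eta\le C(1+|y|^2+|z|^2)$. Gaussian integration then bounds $G^\sigma_\eta$ and gives $\int e^{c|y|^2/(2\sigma^2)}\varrho_\eta\,dy\le Ce^{C(1+|z|^2)/\sigma^2}$. By Jensen's inequality, for every $z$,

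$$|G^\sigma_\eta(z)|+\int|y|^2\varrho_\eta(y\mid z)\,dy\le C(1+|z|^2).\tag{17}$$

### C.3 Existence and the optimal law

We use the following standard result (Nutz, 2022, Section 4). If $\mathsf c\in L^1(p_0\otimes p_1)$ is bounded below, then $\mathbb E_\pi\mathsf c+\mathrm{KL}(\pi\|p_0\otimes p_1)$ has a unique minimiser over $\Pi(p_0,p_1)$. Its density relative to $p_0\otimes p_1$ is $e^{\varphi(x_0)+\psi(x_1)-\mathsf c}$, with $\varphi\in L^1(p_0)$ and $\psi\in L^1(p_1)$. The result extends to costs of quadratic growth by adding a multiple of $|x_0|^2+|x_1|^2$.

*Proof of Proposition 1.* **Choice of multiplier.** Define

$$\Lambda(\eta)=\sup_\pi\big\{\mathbb E_\pi G^\sigma_\eta-\sigma^2\mathrm{KL}(\pi\|R_{0,1})\big\},$$

where $\pi$ ranges over couplings of finite relative entropy. By (16) and Fatou's lemma, $\Lambda$ is lower semicontinuous. Also $\Lambda(0)\le0$, while (13) gives $\Lambda(\eta)\ge\mathbb E_{p_0\otimes p_1}G_\eta^\sigma-C$. The independent coupling satisfies (14), because $p_1$ has a density. By Lemma 1, the set $\{\Lambda\le0\}$ is compact, and $\Lambda$ has a minimiser $\eta$ satisfying (15).

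Let $\pi^\star$ attain $\Lambda(\eta)$. It exists by (13), (17) and the quoted result. Its density shows that every coupling of finite relative entropy satisfies

$$\mathbb E_\pi G^\sigma_\eta-\sigma^2\mathrm{KL}(\pi\|R_{0,1})=\Lambda(\eta)-\sigma^2\mathrm{KL}(\pi\|\pi^\star).\tag{18}$$

Define $P^\star$ by joining endpoints drawn from $\pi^\star$ with tilted bridges, using $\lambda^\star=\eta/\sigma^2$. Its skeleton law has the form

$$\alpha(x_0)\beta(x_1)\,e^{-(S(\mathbf x)-\eta\cdot F(y))/\sigma^2}\,p_0(dx_0)\,dy\,p_1(dx_1).\tag{19}$$

**Feasibility.** Fix a unit vector $v$. For small $t>0$, the vector $\eta+tv$ still satisfies (15), with adjusted constants. Let $\pi_t$ attain $\Lambda(\eta+tv)$, and put $u_t=(G^\sigma_{\eta+tv}-G^\sigma_\eta)/t$. Differentiation under the integral and (17) give $|u_t|\le C(1+|z|^2)$ and $u_t\to\int v\cdot F\,\varrho_\eta\,dy$ pointwise. By (18),

$$0\le\Lambda(\eta+tv)-\Lambda(\eta)=t\,\mathbb E_{\pi_t}u_t-\sigma^2\mathrm{KL}(\pi_t\|\pi^\star).$$

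Thus $\mathbb E_{\pi_t}u_t\ge0$, and Pinsker's inequality shows that $\pi_t\to\pi^\star$ in total variation. Since $|Z|^2$ is uniformly integrable over $\Pi(p_0,p_1)$, we may pass to the limit and obtain $v\cdot\mathbb E_{P^\star}F(Y)\ge0$. As $v$ is arbitrary, $\mathbb E_{P^\star}F(Y)=0$.

**Optimality.** The function $\log(dP^\star/dR)$ is $\lambda^\star\cdot F(Y)$ plus integrable functions of $X_0$ and of $X_1$. So every $Q$ with endpoint laws $p_0,p_1$ and integrable $F(Y)$ satisfies

$$\mathrm{KL}(Q\|R)=\mathrm{KL}(Q\|P^\star)+\mathrm{KL}(P^\star\|R)+\lambda^\star\cdot\mathbb E_QF(Y).\tag{20}$$

Hence $P^\star$ is the unique solution of (2). The upper bound in (5) is part of (15).

**Lower bound.** Put $r=\nabla_yJ_\eta(Y,Z)$. Since $\nabla_y^2J_\eta\preceq C I_n$, translation invariance of Lebesgue measure gives, for $v\in\mathbb R^n$,

$$1=\mathbb E_{P^\star}\big[e^{(J_\eta(Y,Z)-J_\eta(Y-\sigma^2v,Z))/\sigma^2}\,\big|\,Z\big]\ge e^{-C\sigma^2|v|^2}\,\mathbb E_{P^\star}[e^{v\cdot r}\mid Z].\tag{21}$$

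In particular, $\|r\|_{L^2}\le C\sigma$. Now $Y-\ell(Z)=\Gamma(r+\nabla(\eta\cdot F)(Y))$, and $\nabla F$ has linear growth. Using (17) and Cauchy–Schwarz,

$$|\mathbb E_{\pi^\star}F(\ell(Z))|=|\mathbb E_{P^\star}[F(\ell(Z))-F(Y)]|\le C\|Y-\ell(Z)\|_{L^2}\le C(\sigma+|\eta|).\qquad\square$$

From now on, $\eta=\sigma^2\lambda^\star$.

### C.4 Concentration of the skeleton

For a coordinate vector $e_j$ and $h>0$, write $D^j_h\phi(x)=\phi(x+he_j)+\phi(x-he_j)-2\phi(x)$. This is nonnegative when $\phi$ is convex.

**Lemma 2** (Averaged second differences)**.** *Let $N\ge1$, and let $\phi:\mathbb R^d\to\mathbb R$ be convex with $|\nabla\phi(x)|\le L(N+|x|)$ almost everywhere. For every $h>0$,*

$$\int_{[-N,N]^d}D^j_h\phi\,dx\le C_d\,L\,N^{d+1}h^2.$$

*Proof.* If $h\ge1$, the integrand is at most $C_dLh(N+h)\le 2C_dLNh^2$. If $h\le1$, restrict $\phi$ to a line in direction $e_j$. The integral along this line equals

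$$\int_0^h\big[\phi(N+s)-\phi(N-s)-\phi(-N+s)+\phi(-N-s)\big]\,ds\le C_dLNh^2.$$

Integrate over the other coordinates. □

**Lemma 3** (Concentration without convexity)**.** *There is a function $\bar{\mathbf X}$ of $Z$ such that every path law $Q$ with endpoint coupling $\pi^\star$ satisfies*

$$\mathbb E_Q|\mathbf X-\bar{\mathbf X}|\le C\sigma\sqrt{1+\mathrm{KL}(Q\|P^\star)}.\tag{22}$$

*If $p_0$ has compact support, then $\bar{\mathbf X}$ can be taken to depend only on $X_1$, and (22) holds whenever $Q_1=p_1$.*

*Proof.* Unmarked expectations are under $P^\star$. We may assume that $\mathrm{KL}(Q\|P^\star)<\infty$.

**Localisation.** Enlarge $M$ to an integer, and let $\mathbb B_N$ be the closed ball of radius $N$. Partition $\mathbb R^{2d}$ into the following rectangles.

- Type 1: $\mathbb B_M\times\mathbb B_M$, to which we assign $N=M$, and $\mathbb B_N\times(\mathbb B_N\setminus\mathbb B_{N-1})$ for $N>M$.
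- Type 0: $(\mathbb B_N\setminus\mathbb B_{N-1})\times\mathbb B_{N-1}$ for $N>M$.

For a rectangle $A_0\times A_1$ of type $i$, the law $p_i$ has density at most $CN^{-q}$ on $A_i$. Let $\mathcal G$ be the $\sigma$-field that records the rectangle containing $Z$ and, on a rectangle of type $i$, the value of $X_i$. Put $V=Y_K-\mathbb E[Y_K\mid\mathcal G]$ on type 1 and $V=Y_1-\mathbb E[Y_1\mid\mathcal G]$ on type 0.

**Exponential moments.** We claim that each scalar coordinate $\chi$ of $V$ or of $r$ satisfies

$$\mathbb E\log\mathbb E[e^{u|\chi|}\mid\mathcal G]\le\log2+Cu^2\sigma^2\qquad(u>0).\tag{23}$$

For $r$ this follows from (21). For $V$, fix a type 1 rectangle of positive probability. By (19), given this rectangle and $X_1=x$, the pair $(X_0,Y)$ has law

$$e^{x\cdot y_K/(\sigma^2t_K)-\phi(x)}\,\nu(dx_0,dy),$$

where $\nu$ does not depend on $x$ and is carried by $\{x_0\in A_0\}$.

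The log-normaliser $\phi$ is convex, and it is finite on all of $\mathbb R^d$. Indeed, by (17), the $y$-integral of the exponential in (19) is bounded above and away from zero for $z$ in any bounded set. Finiteness of $\phi$ at any one point is therefore equivalent to $\int_{A_0}\alpha\,dp_0<\infty$, and it holds at some point because (19) is a probability measure.

Furthermore, $\sigma^2t_K\nabla\phi(x)$ is an average over $x_0\in A_0$ of $\int y_K\varrho_\eta(y\mid x_0,x)\,dy$. So (17) gives $|\nabla\phi(x)|\le C\sigma^{-2}(N+|x|)$.

By Jensen's inequality, both numbers $m_\pm=\mathbb E[e^{\pm uV_j}\mid\mathcal G]$ are at least one. Hence $m_++m_-\le2m_+m_-$. On this rectangle, with $h=u\sigma^2t_K$, we obtain

$$\log\mathbb E[e^{u|V_j|}\mid\mathcal G]\le\log2+D^j_h\phi(X_1).$$

By Lemma 2, the last term contributes at most $CN^{d+1-q}u^2\sigma^2$ to the expectation. Type 0 is handled in the same way with time reversed. Since $q>d+2$, summing over $N$ proves (23).

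**Change of measure.** The variable $\Theta=u|\chi|-\log\mathbb E[e^{u|\chi|}\mid\mathcal G]$ has $\mathbb Ee^\Theta=1$. The entropy inequality gives $\mathbb E_Q\Theta\le\mathrm{KL}(Q\|P^\star)$. Since $Q$ and $P^\star$ agree on $\mathcal G$,

$$u\,\mathbb E_Q|\chi|\le\mathrm{KL}(Q\|P^\star)+\log2+Cu^2\sigma^2.$$

Taking $u=\sigma^{-1}\sqrt{1+\mathrm{KL}(Q\|P^\star)}$ bounds $\mathbb E_Q(|V|+|r|)$ by the right side of (22).

**Propagation in time.** By (11), with $Y_0=X_0$ and $Y_{K+1}=X_1$,

$$r_k=\frac{Y_k-Y_{k-1}}{t_{k-1}}-\frac{Y_{k+1}-Y_k}{t_k}-\nabla(\eta_k\cdot f_k)(Y_k),\qquad1\le k\le K.$$

Solving successively for $Y_{K-1},\dots,Y_0$ expresses $\mathbf X$ as a $C$-Lipschitz function of $(X_1,Y_K,r)$. On type 1, let $\bar{\mathbf X}$ be the value of this function at $(X_1,\mathbb E[Y_K\mid\mathcal G],0)$. On type 0, solve forwards from $(X_0,Y_1,r)$ and define $\bar{\mathbf X}$ likewise. Then $|\mathbf X-\bar{\mathbf X}|\le C(|V|+|r|)$, which proves (22).

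If $p_0$ has compact support, choose $M$ so that $\mathbb B_M$ contains it. Then $\mathcal G$ is generated by $X_1$ up to null sets, and the argument uses only $Q_1=p_1$. □

## D Proofs of the Comparisons

### D.1 Energy and entropy of an interpolant

In this subsection, $\pi$ is any coupling. Let $\hat I$ be the polygonal interpolant with the same skeleton as $I$. Orthogonality on each time interval gives

$$\mathcal E(I)=\tfrac12\mathbb E_\pi|T_I-\ell(Z)|_\Gamma^2+\tfrac12\mathbb E_\pi\int_0^1|\partial_t(I-\hat I)|^2dt,$$

and the first term is $\mathcal E(\hat I)$. If $I$ is feasible, so is $\hat I$. Hence $\mathbb E\|I-\hat I\|_\infty\le\sqrt{2\delta(I)}$.

Under $P^\star$, the path differs from its polygonal version by $K+1$ Brownian bridges with coefficient $\sigma$. Writing a subscript $\mathbf X$ for skeleton laws, we conclude that

$$W_1(P^I,P^\star)\le W_1(P^I_{\mathbf X},P^\star_{\mathbf X})+C\big(\sigma+\sqrt{\delta(I)}\big).\tag{24}$$

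**Lemma 4** (Randomisation does not lower the energy)**.** *The value $\mathcal E_*$ is finite, and $\mathcal E_*=-\mathbb E_\pi G^0_\zeta$ for some multiplier $\zeta$. Every square-integrable pair $(Z,Y)$ with $Z\sim\pi$ and $\mathbb EF(Y)=0$ satisfies $\frac12\mathbb E|Y-\ell(Z)|_\Gamma^2\ge\mathcal E_*$.*

*Proof.* Let

$$\mathcal V(b)=\inf\big\{\tfrac12\mathbb E_\pi|T-\ell|^2_\Gamma:\ T\in L^2(\pi;\mathbb R^n),\ \mathbb E_\pi F(T)=b\big\},$$

so that $\mathcal V(0)=\mathcal E_*$. Lyapunov's theorem states that a finite atomless measure with values in a Euclidean space has convex range. The coupling $\pi$ is atomless because $p_1$ is. Given $T$ and $T'$, apply the theorem to the measure with $\pi$-density

$$\big(|T-\ell|_\Gamma^2-|T'-\ell|_\Gamma^2,\ F(T)-F(T')\big).$$

It shows that maps $T\mathbf 1_A+T'\mathbf 1_{A^c}$ realise every convex combination of the two energy–moment vectors. So $\mathcal V$ is convex.

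Constant maps show that $\mathcal V$ is finite on $F(\mathbb R^n)$, and hence near zero by (A3). For a subgradient $\zeta$ at zero,

$$\mathcal V(0)=\inf_b[\mathcal V(b)-\zeta\cdot b]=\inf_T\mathbb E_\pi J_\zeta(T,Z)=-\mathbb E_\pi G^0_\zeta.$$

For the last equality, let $T(z)$ be the best of the first $j$ points of a dense sequence, and use monotone convergence. Finally, $\frac12\mathbb E|Y-\ell|_\Gamma^2=\mathbb EJ_\zeta(Y,Z)\ge-\mathbb E_\pi G_\zeta^0$. □

Next define $g(y)=\sigma^{-2}\eta\cdot\mathbb E[F(y+\sigma\xi)-F(y)]$. The heat equation gives

$$g(y)=\frac12\sum_k\tau_k(1-\tau_k)\int_0^1\mathbb E\big[\eta_k\cdot\Delta f_k(y_k+\sigma\sqrt s\,\xi_k)\big]\,ds.$$

Thus $|g|\le C$, and these functions are equicontinuous on compact sets as $\sigma$ varies. If the $\Delta f_k$ are Lipschitz, then $g$ is $C$-Lipschitz.

By the Cameron–Martin formula, translating $\sigma B$ by a path $h$ that vanishes at both ends costs $\int|\dot h|^2/(2\sigma^2)$ in relative entropy. The chain rule and the tilted form of $P^\star$ then give, for feasible $I$,

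$$\mathrm{KL}(Q_I\|P^\star)=\mathrm{KL}(\pi\|\pi^\star)+\frac{\mathcal E_*+\mathbb E_\pi G^\sigma_\eta}{\sigma^2}+\frac{\delta(I)}{\sigma^2}-\mathbb E_\pi g(T_I).\tag{25}$$

Suppose that $\mathrm{KL}(\pi\|\pi^\star)<\infty$. For $I\in\mathcal I$, put $u=\delta(I)-\delta_\star\ge0$. Then

$$\mathrm{KL}(Q_{I^\star}\|P^\star)-\mathrm{KL}(Q_I\|P^\star)=-\frac u{\sigma^2}+\mathbb E_\pi[g(T_I)-g(T_{I^\star})].\tag{26}$$

The gap is the supremum of (26) over $I\in\mathcal I$.

### D.2 Several observation times

*Proof of Theorem 1.* Put $\kappa=\sigma^{-2}(\mathcal E_*+\mathbb E_{\pi^\star}G^\sigma_\eta)$. By (25), estimate (6) follows from $|\kappa|\le C$. Letting $\delta(I)\to0$ in (25) gives $\kappa\ge-C$, because relative entropy is nonnegative.

For the upper bound, let $\bar Y(Z)$ be the intermediate part of $\bar{\mathbf X}$. Compare $\varrho_\eta(\cdot\mid z)$ with the probability density $c_n\sigma^{-n}e^{-|y-\bar Y(z)|/\sigma}$. Their relative entropy is nonnegative, and the factors $\sigma^{-n}$ cancel. Averaging over $z$ and applying (22) to $Q=P^\star$,

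$$\sigma^{-2}\,\mathbb E_{P^\star}[J_\eta(Y,Z)+G^\sigma_\eta(Z)]\le C+\sigma^{-1}\mathbb E_{P^\star}|Y-\bar Y|\le C.$$

Since $\mathbb E_{P^\star}F(Y)=0$, Lemma 4 gives $\mathbb E_{P^\star}J_\eta\ge\mathcal E_*$. Hence $\kappa\le C$, which proves (6).

Now apply (22) to $Q_I$ and use (6). Removing the noise $\sigma\xi$ costs at most $C\sigma$, so

$$\mathbb E_{\pi^\star}|T_I-\bar Y|\le C\big(\sigma+\sqrt{\delta(I)}\big).\tag{27}$$

Couple $P^I$ and $P^\star$ through their common endpoints. Then (27), the bound $\mathbb E_{P^\star}|Y-\bar Y|\le C\sigma$ and (24) give (7).

For $I\in\mathcal I$, estimate (27) yields

$$\mathbb E|T_I-T_{I^\star}|\le C(\sigma+\sqrt{\delta_\star}+\sqrt u).$$

If $g$ is $C$-Lipschitz, insert this in (26) and use $C\sqrt u-u/\sigma^2\le C^2\sigma^2/4$. This proves (8).

Without the Lipschitz assumption, (26) can be positive only if $u\le C\sigma^2$, since $|g|\le C$. For these competitors, $\mathbb E|T_I-T_{I^\star}|\to0$ uniformly as $\sigma+\delta_\star\to0$. Meanwhile $\mathbb E|T_{I^\star}|$ stays bounded, by (17) and (27). Boundedness and local equicontinuity of $g$ now show that the gap tends to zero uniformly. □

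### D.3 One observation time

Write $\tau=\tau_1$ and $\gamma=\tau(1-\tau)$, so that $\Gamma=\gamma I_d$. We have

$$-\frac{|x_1-x_0|^2}2=\frac{|\ell(z)|^2}{2\gamma}-\frac{|x_0|^2}{2\tau}-\frac{|x_1|^2}{2(1-\tau)}.$$

This shows that entropic optimal-transport couplings have a convex kernel. So does $\pi^\star$, since $G^\sigma_\eta+|\ell|^2/(2\gamma)$ is a positive multiple of a log-Laplace transform evaluated at $\ell$. The independent coupling corresponds to $\Psi=0$. By (13) and (18), every convex-kernel coupling has $\mathrm{KL}(\pi\|\pi^\star)<\infty$.

**Lemma 5** (Density of the straight interpolant)**.** *Under any convex-kernel coupling, $\ell(Z)$ has a density at most $C(1+|s|)^{-q}$.*

*Proof.* Suppose that $p_1$ has density at most $m$ on a Borel set $A$. Put $\nu=\alpha p_0$ and

$$\mathcal N(x_1)=\int e^{\Psi(\ell(x_0',x_1))}\,\nu(dx_0').$$

The marginal constraint gives $\beta=1/\mathcal N$, $p_1$-almost everywhere. Change variables from $x_1$ to $s=\ell(x_0,x_1)$. The part of the law of $\ell(Z)$ coming from $\{X_1\in A\}$ then has density at most

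$$\frac m{\tau^d}\int\frac{e^{\Psi(s)}}{\mathcal N(x_1(s,x_0))}\,\nu(dx_0),\qquad x_1(s,x_0)=\frac{s-(1-\tau)x_0}\tau.\tag{28}$$

Fix $s$ and choose $v\in(1-\tau)\,\partial\Psi(s)$. Since $\ell(x_0',x_1(s,x_0))=s+(1-\tau)(x_0'-x_0)$, convexity gives

$$\mathcal N(x_1(s,x_0))\ge e^{\Psi(s)-v\cdot x_0}\int e^{v\cdot x_0'}\,\nu(dx_0').$$

Hence the integral in (28) is at most one. It is zero if the last integral is infinite. So (28) is at most $m\tau^{-d}$. The symmetric argument for $X_0$ gives the factor $(1-\tau)^{-d}$.

Taking $A=\mathbb R^d$ bounds the density of $\ell(Z)$ by $M\tau^{-d}$. For an integer $N\ge M$, the event $|\ell(Z)|>N$ forces $|X_0|>N$ or $|X_1|>N$. Taking $A=\{|x|>N\}$ for each endpoint bounds the density by $CN^{-q}$ on $\{|s|>N\}$. □

*Proof of Theorem 2.* By Lemma 5, every projection of $\ell(Z)$ onto a unit vector has density at most $C$, and hence variance at least $c$. So (14) holds. The multiplier $\zeta$ of Lemma 4 has $\mathbb E_\pi G^0_\zeta=-\mathcal E_*\le0$, and Lemma 1 shows that it satisfies (15). Define

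$$\mathcal U(y)=\tfrac12|y|^2-\gamma\,\zeta\cdot F(y),\qquad\Phi(s)=\sup_y\{s\cdot y-\mathcal U(y)\}.$$

The function $\mathcal U$ need not be convex. However, $\Phi$ is convex, and (15) gives $-C\le\Phi(s)\le C(1+|s|^2)$. Thus $|\nabla\Phi(s)|\le C(1+|s|)$ almost everywhere. Applying Lemmas 2 and 5 on successive shells,

$$\mathbb E_\pi D^j_h\Phi(\ell(Z))\le Ch^2\sum_{N\ge1}N^{d+1-q}\le Ch^2.\tag{29}$$

Let $\mathcal D(s,y)=\mathcal U(y)+\Phi(s)-s\cdot y\ge0$. Since $\mathcal D(\ell(z),y)=\gamma\,(J_\zeta(y,z)+G_\zeta^0(z))$, every feasible $I$ satisfies

$$\mathbb E_\pi\mathcal D(\ell(Z),T_I)=\gamma\,\delta(\hat I)\le\gamma\,\delta(I).$$

The definition of $\Phi$ gives $\Phi(s\pm he_j)\ge\Phi(s)\pm h\,e_j\cdot y-\mathcal D(s,y)$. At a point of differentiability, the two remainders $\Phi(s\pm he_j)-\Phi(s)\mp h\,\partial_j\Phi(s)$ are nonnegative and sum to $D^j_h\Phi(s)$. Therefore

$$h\,|e_j\cdot y-\partial_j\Phi(s)|\le\mathcal D(s,y)+D^j_h\Phi(s).$$

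Since $\ell(Z)$ has a density, we may substitute $(s,y)=(\ell(Z),T_I)$ and take expectations. Using (29), optimising $h$ and summing over $j$,

$$\mathbb E_\pi|T_I-\nabla\Phi(\ell(Z))|\le C\sqrt{\delta(I)}.$$

Unlike (27), this estimate has no term in $\sigma$. Apply it to $I$ and $I^\star$ in (26) to obtain

$$\mathrm{gap}(\mathcal I)\le\sup_{u\ge0}\Big\{C\sqrt{\delta_\star}+C\sqrt u-\frac u{\sigma^2}\Big\}=C\sqrt{\delta_\star}+\frac{C^2\sigma^2}4.\qquad\square$$

### D.4 A learned coupling

*Proof of Theorem 3.* Put $\epsilon=\mathcal S(\pi,I)-\mathcal S_*$, so that $\delta(I)\le\epsilon$. Lemma 4 and (11) show that

$$\mathbb ES(\mathbf X)\ge\mathcal S_*\tag{30}$$

for every square-integrable random skeleton with endpoint laws $p_0,p_1$ and $\mathbb EF(Y)=0$. Take $\bar{\mathbf X}=\bar{\mathbf X}(X_1)$ from Lemma 3.

**A lower bound on the value of the bridge.** Under $R$, the skeleton has density $c\,\sigma^{-n-d}p_0(x_0)e^{-S/\sigma^2}$. Consider also the probability density

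$$\rho(\mathbf x)=c'\sigma^{-n-d}\,p_1(x_1)\exp\big(-|(x_0,y)-(\bar X_0,\bar Y)(x_1)|/\sigma\big).$$

Data processing and $\mathrm{KL}(P^\star_{\mathbf X}\|\rho)\ge0$ give $\mathrm{KL}(P^\star\|R)\ge\mathbb E_{P^\star}\log(\rho/R_{\mathbf X})$. By (22), (30) and boundedness of $p_0$,

$$\mathrm{KL}(P^\star\|R)\ge\mathcal S_*/\sigma^2-C.\tag{31}$$

**Resampling the initial point.** Write $T=T_I$, and let $T_1$ be its first block. Partition $\mathbb R^d$ into cubes of side $\sigma$, and let $L$ be the centre of the cube containing $X_0+T_1$. Given $L$, draw $X_0'$ from the conditional law of $X_0$, independently of everything else. The skeleton $\mathbf X'=(X_0',T,X_1)$ still satisfies all the constraints.

Let tildes denote centring given $L$, and put $b=\mathbb E[\tilde X_0\cdot\tilde T_1]$. Then

$$\mathbb ES(\mathbf X')-\mathbb ES(X_0,T,X_1)=b/\tau_1,\qquad\mathbb E|\tilde X_0+\tilde T_1|^2\le d\sigma^2.$$

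The first relation and (30) give $b\ge-\epsilon$. The second gives $4b\le d\sigma^2$. It follows that

$$\mathbb ES(\mathbf X')\le\mathcal S_*+\epsilon+C\sigma^2,\qquad\mathbb E|X_0'-X_0|^2=2\,\mathbb E|\tilde X_0|^2\le2d\sigma^2+4\epsilon.\tag{32}$$

Let $\pi'$ be the law of $Z'=(X_0',X_1)$. By conditional independence, $\mathrm{KL}(\pi'\|p_0\otimes p_1)$ is at most the Shannon entropy of $L$. The weights $e^{-|l|}$, summed over cube centres $l$, total at most $C\sigma^{-d}$. Gibbs' inequality therefore gives

$$\mathrm{KL}(\pi'\|p_0\otimes p_1)\le\mathbb E|L|+\log(C\sigma^{-d})\le C(1+\epsilon)-d\log\sigma.\tag{33}$$

**Comparison with the bridge.** Let $Q$ be the law of the polygon through $\mathbf X'$ plus an independent $\sigma B$. The chain rule, convexity of relative entropy and the Cameron–Martin formula give the first inequality below. Equations (13), (32) and (33) give the second:

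$$\mathrm{KL}(Q\|R)\le\mathrm{KL}(\pi'\|R_{0,1})+\frac{\mathbb E|T-\ell(Z')|_\Gamma^2}{2\sigma^2}\le\frac{\mathcal S_*}{\sigma^2}+C\Big(1+\frac\epsilon{\sigma^2}\Big).$$

Also $|\lambda^\star\cdot\mathbb E_QF(Y)|=|\mathbb Eg(T)|\le C$. Hence (20) and (31) yield $\mathrm{KL}(Q\|P^\star)\le C(1+\epsilon/\sigma^2)$.

Apply Lemma 3 to $Q$, remove the noise, and replace $X_0'$ by $X_0$ using (32). This gives

$$\mathbb E|(X_0,T,X_1)-\bar{\mathbf X}(X_1)|\le C(\sigma+\sqrt\epsilon).$$

Under $P^\star$, the corresponding expectation is at most $C\sigma$. Coupling the two skeletons through $X_1$ and using (24) proves (10). □

### D.5 Sharpness

*Proof of Proposition 2.* The map $U\mapsto X_1$ has derivative in $[1,3]$. So (A1) holds, $U$ is a function of $Z$, and $\ell(Z)=U-\frac12(1+\cos U)$. Assumptions (A2) and (A3) are immediate in both examples.

(a) Write $f=f_1$. By symmetry, $\mathbb Ef(U)=0$. Since $f$ is strictly increasing and $\ell(Z)<U$, we have $\mathbb Ef(\ell(Z))<0$. Thus (5) gives $|\eta|\ge c$ for small $\sigma$, which proves the statement about (1).

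Identify a polygonal interpolant with its value $T$ at time $1/2$. The function

$$J_2(y,Z)=2(y-\ell(Z))^2-2f(y)$$

has a critical point at $y=U$, and its second derivative lies in $[2,6]$. So $U$ is the unique feasible energy minimiser, and every feasible $T$ satisfies

$$\mathbb E|T-U|^2\le\delta(T)\le3\,\mathbb E|T-U|^2.$$

Consider $T=U+s+\theta(\cos U-\mathbb E\cos U)$. At $s=\theta=0$, the derivative of $\mathbb Ef(T)$ in $\theta$ is $\mathrm{Var}(\cos U)>0$. The implicit function theorem gives a smooth $\theta(s)$, with $\theta(0)=0$, for which $T=T_s$ is feasible when $|s|$ is small. Then $\mathbb ET_s=s$, the map $s\mapsto\delta(T_s)$ is continuous, and $s^2\le\delta(T_s)\le Cs^2$.

In this example $g(y)=-b\sin y$, where $b=\eta(1-e^{-\sigma^2/8})/\sigma^2$ satisfies $|b|\ge c$. Feasibility gives $\mathbb E\sin T_s=-s$, so $\mathbb Eg(T_s)=bs$.

Fix $\kappa\in(0,1)$. For small $\delta$ and $\sigma$, choose $s$ and $s'$ such that

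$$bs\le0<bs',\qquad\delta(T_s)=\delta,\qquad\delta(T_{s'})=\delta+\kappa\sigma^4.$$

The family $\{T_s,T_{s'}\}$ has the unique energy minimiser $T_s$. By (26), its gap is at least

$$|b||s'|-\kappa\sigma^2\ge c\sqrt\delta+(c\sqrt\kappa-\kappa)\sigma^2,$$

with $c$ independent of $\kappa$. A small fixed $\kappa$ gives the claim. When $\delta=0$, enlarging the family to all feasible interpolants keeps the minimiser and cannot decrease the gap.

(b) Again (5) gives $|\eta|\ge c$. Given $Z$, the variable $Y$ is Gaussian under both laws. Its variance is $\sigma^2/4$ under $Q_I$ and $\sigma^2/(4-2\eta)$ under $P^\star$. With $w=1-\eta/2>0$, data processing gives

$$\mathrm{KL}(Q_I\|P^\star)\ge\tfrac12(w-1-\log w)\ge c.$$

(c) The functional $X\mapsto|X_{\tau_1/2}-(X_0+X_{\tau_1})/2|$ is 2-Lipschitz and vanishes on polygonal paths. Under $P^\star$, it is the norm of a centred Gaussian vector with covariance $\sigma^2\tau_1I_d/4$. Hence $W_1(P^I,P^\star)\ge c\sigma$. □
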